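# Fixed points of sparse Boolean threshold networks without self-interactions or short feedback loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many fixed points a Boolean threshold network can have without short feedback. We consider networks whose backward light cones are trees, so that the dynamical cavity equations for unidirectional systems are exact. For couplings $\pm1$ and in-degree at most $K$, we show that the largest entropy of fixed points per node is $\ln 2-\Theta(\ln K/\sqrt K)$. The lower bound comes from specially constructed majority networks with no self-interactions and no bidirectional links. In one version of the construction, each fixed point that we count attracts a Hamming ball of extensive radius and survives weak thermal noise for an exponentially long time. Yet these networks have the same cavity equations as random networks whose entropy vanishes. The matching upper bound holds for arbitrary thresholds. Finally, we show that a threshold network without self-interactions, in which no two nodes share two inputs, has at most $2^{(1-c)N}$ fixed points, with $c>0$ independent of the degrees and couplings. Removing self-interactions within this class, while preserving the fixed points, can therefore require extensively many extra variables.

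## 1. Introduction

Sparse Boolean networks have long served as models of gene regulation, with their attractors representing cell types [2]. It is therefore natural to ask which features of the wiring allow a network to have many attractors.

Hurry, Mozeika and Annibale [1] addressed this question for random networks of genes and transcription factors (TFs). Earlier studies of sparse, fully asymmetric networks had pointed to a single attractor [3, 4]. In [1], multiple attractors appeared once some links were made bidirectional, and the authors concluded that sparse networks need bidirectional links to be multistable. They also removed self-interactions by passing from $N$ to $2N$ variables, and left open the problem of counting attractors analytically. Recent work supports their picture for independently drawn unidirectional links: in several such models, the first two moments of the number of fixed points stay bounded away from phase transitions [5].

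Outside random ensembles, disjoint directed triangles give many fixed points without any bidirectional link. This only replaces one short feedback loop by another. The substantive question is what can happen when there is no feedback at any finite scale, as in the networks described by the unidirectional cavity equations.

Several earlier results bear on this question. Fixed points can be built from disjoint cycles [6], but the entropy obtained in this way vanishes as the cycles become long. Gadouleau and Riis [7] constructed networks of arbitrary directed girth with entropy close to $\ln2$. These use parity rules, their degree grows with the girth, and their light cones are not trees. Parity rules also give entropy close to $\ln 2$ on triangle-free undirected graphs (see [8] and references therein). Chaudhuri and Fiete [9] obtained exponentially many robust states from expander codes, using symmetric couplings. Closest to our setting are Gallager's decoders [10]. They have tree-like light cones and exponentially many fixed points, but they use parity gates and hold each code bit in several variables. We know of no earlier bounded-degree threshold network with tree-like light cones and entropy close to $\ln 2$.

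In this work we construct such networks, and prove that for couplings $\pm1$ their entropy deficit has the optimal order in the degree. The construction uses correlated links, so it does not contradict the simulations in [1]. It shows that the conclusion drawn there cannot be extended to all networks that obey the same cavity equations.

The paper is organised as follows. Sec. 2 defines the model. Sec. 3 gives the construction and Sec. 4 the matching upper bound. Sec. 5 treats networks in which no two nodes share two inputs, and bounds the cost of removing self-interactions. We close with a discussion. The longer proofs are in the appendices.

## 2. Model definitions

We use the linear threshold model of [1], in which $N$ variables $s_i\in\{0,1\}$ are updated in parallel according to

$$s_i(t+1)=\theta\Big(\sum_jJ_{ij}s_j(t)+\vartheta_i-z_i(t)\Big).$$

The $z_i(t)$ are independent, with distribution function $\frac12[1+\tanh(\beta x/2)]$. Setting $\sigma_i=2s_i-1$ and $b_i=2\vartheta_i+\sum_jJ_{ij}$, node $i$ takes the value $\sigma_i'$ with probability

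$$W(\sigma_i'|h_i)=\frac1{1+e^{-\beta\sigma_i'h_i/2}},\qquad h_i(\sigma)=\sum_jJ_{ij}\sigma_j+b_i. \tag{1}$$

A *fixed point* is a configuration with $\sigma_ih_i(\sigma)>0$ for all $i$. A rule that resolves ties at a node by a fixed value can be absorbed into $b_i$. We write $\Omega$ for the number of fixed points and call $N^{-1}\ln\Omega$ their entropy.

The inputs of node $i$ form the set $\partial_i=\{j:J_{ij}\ne0\}$. A *backward walk* of length $l$ from $i$ is a sequence $i=i_0,i_1,\dots,i_l$ in which each node is an input of the preceding one. We call $i$ **$R$-tree-like** if its backward walks of lengths $0,1,\dots,R$ all end at different nodes. In other words, its backward light cone is a tree up to depth $R$.

If every node is $R$-tree-like, there is no directed cycle of length at most $R$. For $R\ge2$ this excludes self-interactions and bidirectional links. For factorised initial conditions, the inputs of a node at any time $t<R$ then depend on disjoint sets of random variables. The unidirectional cavity equations [1, 11],

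$$\mathrm P_i(\sigma_i^{t+1})=\sum_{\sigma^t_{\partial_i}}W\big(\sigma_i^{t+1}|h_i(\sigma^t)\big)\prod_{j\in\partial_i}\mathrm P_j(\sigma_j^t), \tag{2}$$

are therefore exact for $t<R$.

A **bi-fan** consists of two nodes and two inputs common to both. This motif is frequent in transcription networks [12]. It is a four-cycle of the underlying undirected graph, but it is compatible with tree-like light cones.

## 3. Unidirectional networks with exponentially many attractors

### 3.1. Construction

**Theorem 1.** *Let $d\ge4$ be even, let $m$ be odd, and put $K=m(d-1)^2$. For every $R\geq 1$ and every sufficiently large multiple $N$ of $d$, there is a network with $J_{ij}\in\{0,1\}$ and $b_i=0$ in which every node is $R$-tree-like and has in-degree and out-degree $K$. It has a set $\mathcal C$ of fixed points with*

$$|\mathcal C|\ge2^N(2d)^{-mN/d}. \tag{3}$$

*If $m\ge5$, there are constants $\gamma,c,\beta_0>0$, depending only on $d$ and $m$, such that every $\sigma^*\in\mathcal C$ has the following properties.*

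*(i) At zero noise, every configuration within Hamming distance $\gamma N$ of $\sigma^*$ reaches $\sigma^*$ in $O(\ln N)$ steps.*

*(ii) For $\beta\ge\beta_0$, the dynamics started at $\sigma^*$ stays within distance $\gamma N/3$ of it for $e^{cN}$ steps, with probability at least $1-e^{-cN}$.*

By (i), distinct elements of $\mathcal C$ are more than $\gamma N$ apart, so the neighbourhoods in (ii) are disjoint.

To build the network, take $2m$ partitions of the nodes into blocks of size $d$. Let $(B_a)_{ij}=1$ if $i\ne j$ lie in the same block of partition $a$, and $(B_a)_{ij}=0$ otherwise. We set

$$J=\sum_{a=1}^mB_aB_{m+a}. \tag{4}$$

All row and column sums of $J$ equal $K$. Let $\mathcal C$ consist of the configurations whose spins sum to zero on every block. For $\sigma\in\mathcal C$ we have $B_a\sigma=-\sigma$ for every $a$, and hence

$$J\sigma=m\sigma. \tag{5}$$

On $\mathcal C$, each node thus feels exactly the field of a self-interaction of strength $m$, although none is present.

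Let $\Gamma$ be the bipartite graph that joins each node to its $2m$ blocks. One step of a backward walk is a path of four edges in $\Gamma$. It passes first through a block of a partition $a\le m$, and then through a block of partition $m+a$. Because the two kinds of block alternate, consecutive steps never backtrack. Two different walks of length at most $R$ with the same ends would therefore produce a cycle of length at most $8R$ in $\Gamma$. So if $\Gamma$ has girth larger than $8R$, then $J_{ij}\in\{0,1\}$ and every node is $R$-tree-like.

Appendix A shows that large girth, the bound (3), and properties (i) and (ii) can be achieved together.

For $m=1$, the nodes are the edges of a bipartite $d$-regular graph and $\mathcal C$ is its set of ice states. In this case (3) also follows from Schrijver's bound on Eulerian orientations [13]. With $d=4$, in-degree nine already gives at least $2^{N/4}$ fixed points.

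The network (4) also has the gene–TF form of [1], with the additive logic called 'OR' there. Introduce a TF for each pair $(a,l)$ with $a\le m$ and $l\le N$. It is synthesised by the genes $j$ with $(B_{m+a})_{lj}=1$, and it activates the genes $i$ with $(B_a)_{il}=1$, with weight $d-1$. No TF regulates a gene that contributes to it.

### 3.2. Comparison with the dynamical cavity method

For independent, identically distributed initial spins, equations (2) for our network reduce to the scalar recursion for a noisy majority of $K$ inputs. The same recursion describes the random ferromagnet in which every node draws $K$ inputs independently and uniformly. For that ensemble,

$$\mathbb E\,\Omega=\sum_{l=0}^N\binom Nl q_l^{\,l}(1-q_l)^{N-l}\le N+1,$$

where $q_l$ is the probability of a positive majority when $l$ spins are positive.

We may also replace $J_{ij}$ by $\xi_iJ_{ij}\xi_j$, with independent uniform signs $\xi_i$. This preserves the number and stability of the fixed points. The couplings along each light cone of depth $R$ become independent uniform signs, as in the fully asymmetric diluted spin glass [14]. In that ensemble, for odd $K$, each configuration is fixed with probability $2^{-N}$, so $\mathbb E\,\Omega=1$.

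Thus, for every $\varepsilon>0$ and suitable $K$, the same light-cone statistics are compatible both with one fixed point on average and with $2^{(1-\varepsilon)N}$ noise-resistant ones. No theory based only on these statistics can count the attractors of general sparse networks.

## 4. Upper bound for networks with tree-like light cones

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, and let the couplings be integers with $\sum_jJ_{ij}^2\le K$ for every $i$. If at least half of the nodes are $\lceil\log_2K\rceil$-tree-like, then for any thresholds*

$$\Omega\le2^N\exp\Big(-cN\,\frac{\ln K}{\sqrt K}\Big).$$

Consider sequences of networks with $N\to\infty$, couplings in $\{0,\pm1\}$ and in-degrees at most $K$, in which the fraction of $R$-tree-like nodes tends to one for every $R$. Let $\Sigma(K)$ be the supremum of $\limsup N^{-1}\ln\Omega$ over these sequences. Combining Theorem 2 with Theorem 1, for $m=1$ and the largest admissible $d$, gives our main result.

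**Corollary.** *As $K\to\infty$,*

$$c\,\frac{\ln K}{\sqrt K}\;\le\;\ln2-\Sigma(K)\;\le\;\Big(\frac12+o(1)\Big)\frac{\ln K}{\sqrt K}.$$

Taking $m=5$ shows that requiring properties (i) and (ii) changes the deficit by at most a constant factor.

The hypothesis on light cones is needed. For odd $K$, take disjoint cliques of $K+1$ nodes with couplings $-1$ and $b_i=0$. Every configuration that is balanced on each clique is fixed, so the deficit is only $O(\ln K/K)$.

Theorem 2 is proved in Appendix C, in three steps.

1. If there are very many fixed points, most local fields must be small, since a large field allows a spin to be predicted from the others.
2. If the fields are small on a large set of configurations, then $J$ is close to a matrix of low rank.
3. The remainder must act as an effective self-interaction, as in (5), and the low-rank part must cancel its diagonal. Tree-like light cones confine almost all eigenvalues to a disc of radius $2\sqrt K$, so this cancellation requires rank of order $N/\sqrt K$.

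Each unit of rank costs entropy of order $\ln K$, which gives the stated deficit.

## 5. Networks without bi-fans and the cost of removing self-interactions

The networks (4) contain many bi-fans. Our last result shows that entropy close to $\ln2$ is impossible without them, even if bidirectional links are allowed.

**Theorem 3.** *There is an absolute constant $c>0$ such that every linear threshold network with $J_{ii}=0$ for all $i$ and $|\partial_i\cap\partial_{i'}|\le1$ for all $i\ne i'$ satisfies*

$$\Omega\le2^{(1-c)N}.$$

*The degrees, real couplings and thresholds are arbitrary.*

The proof is in Appendix D.

The mapping of [1] sends distinct fixed points of a network to distinct fixed points of a network of $2N$ nodes without self-interactions. Consider any mapping with this property, whatever the size $N'$ of its target, and apply it to $N$ independent self-activating genes. These have $2^N$ fixed points.

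- If the target is a threshold network without bi-fans, for example one on a tree, Theorem 3 gives $N'\ge N/(1-c)$. The factor 2 cannot be lowered to $1+o(1)$, however large the degrees.
- If the target has $\pm1$ couplings, in-degree at most $K$ and tree-like light cones, then for large $K$ an overhead $N'/N-1$ of order $\ln K/\sqrt K$ is necessary, by Theorem 2. By Theorem 1 it also suffices, for large $N$, to hold $2^N$ stable states.

The second statement concerns the storage of states. We do not claim to simulate an arbitrary dynamics with this overhead.

Theorem 3 fails for multi-node interactions. The projective plane of order $2^l$ has $N=4^l+2^l+1$ points, and its incidence matrix has rank $3^l+1$ modulo two [15]. Match each point to a distinct line through it, and let the point take the parity of the other points on that line. There are no self-interactions or bi-fans, yet there are $2^{N-3^l-1}=2^{N-o(N)}$ fixed points. Parity is a polynomial in the $s_j$, so this rule is of the multi-node type in [1], although with very many TFs.

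## 6. Discussion

Sparse threshold networks can use almost all of their entropy for noise-resistant fixed points, without self-regulation, bidirectional links or any short feedback loop. For couplings $\pm1$, the unavoidable loss when light cones are trees is of order $\ln K/\sqrt K$ per node. The stable states of our networks are sustained by genes that share regulators, a feature that the unidirectional cavity equations do not detect.

Our upper bounds concern fixed points rather than limit cycles, and their constants are very small. It would be interesting to know whether the constant $1/2$ in the corollary is exact, and whether Theorem 2 holds for arbitrary real couplings of in-degree $K$. We also leave open whether a unidirectional network of bounded degree can have exponentially many fixed points when the girth of its underlying *undirected* graph diverges.

## Appendix A. Existence and stability of the networks

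### A.1. Choice of the partitions

**Lemma 1.** *For every $\eta\in(0,1]$ there is $\gamma_0=\gamma_0(\eta,d,m)>0$ such that, for every $g$ and all large multiples $N$ of $d$, the partitions can be chosen so that (3) holds and:*

*(a) $\Gamma$ has girth larger than $g$;*

*(b) every set of $v\le\gamma_0N$ vertices of $\Gamma$ spans at most $(1+\eta)v$ edges.*

*Proof.* Choose the partitions independently and uniformly, with labelled blocks. A configuration with $\sum_i\sigma_i=0$ is balanced on all blocks of one partition with probability $\binom d{d/2}^{N/d}/\binom N{N/2}$. Hence

$$\mathbb E|\mathcal C|=\binom N{N/2}^{1-2m}\binom d{d/2}^{2mN/d}\ge2^N\Big[2^{-d}\binom d{d/2}\Big]^{2mN/d}.$$

For $d\ge4$ we have $2^{-d}\binom d{d/2}>(2d)^{-1/2}$. The mean therefore exceeds the right side of (3) by an exponential factor.

Fix $\sigma$ with $\sum_i\sigma_i=0$. By symmetry,

$$\mathbb E\big[|\mathcal C|\,\mathbf 1_{(a),(b)}\big]=\mathbb E|\mathcal C|\cdot\Pr\big[(a),(b)\mid\sigma\in\mathcal C\big].$$

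It suffices to bound the last probability away from zero.

Conditionally on $\sigma\in\mathcal C$, the graph $\Gamma$ is a coloured configuration model. Node $i$ has one half-edge of colour $(a,\sigma_i)$ for each $a$. A block of partition $a$ has $d/2$ half-edges of each colour $(a,\pm)$. Within each colour, node and block half-edges are matched uniformly and independently. For such a model, with finitely many vertex types in fixed proportions, the probability of having no cycle of length at most $g$ tends to a positive limit [16, Sec. 4].

It remains to show that (b) holds with probability $1-o(1)$. Take $\gamma_0\le1/(4d)$. If a set of $v$ vertices violates (b), then some $\lfloor(1+\eta)v\rfloor+1\le N/4$ of its at most $2mv$ node half-edges are matched inside it. Exposed in turn, each of these does so with conditional probability at most $2dv/N$. Since $\Gamma$ has at most $(1+2m)N$ vertices, (b) fails with probability at most

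$$\sum_{1\le v\le\gamma_0N}\Big(\frac{e(1+2m)N}v\Big)^v4^{mv}\Big(\frac{2dv}N\Big)^{(1+\eta)v}\le\sum_{1\le v\le\gamma_0N}\big[C(v/N)^\eta\big]^v,$$

where $C=C(d,m)$. If $C\gamma_0^\eta\le1/2$, this tends to zero by dominated convergence. ∎

With $g\ge8R$, Lemma 1 proves the first part of Theorem 1.

### A.2. Contraction of errors

The use of expansion to control errors comes from coding theory; see [17] for message-passing decoders and [9] for neural networks.

Let $m\ge5$ and $\Delta=\max(d,2m)$. A ball of radius $\rho$ in $\Gamma$ has at most $\Delta^{\rho+1}$ vertices. Choose $R_0$ with $3^{R_0-1}\ge4\Delta^4$, and set

$$V=\Delta^{4R_0+1},\qquad\eta=\frac1{4V^2},\qquad g=\max(8R,8R_0,1/\eta),\qquad\gamma=\frac{\gamma_0}{VK^{R_0}}.$$

Take $\Gamma$ from Lemma 1. Fix $\sigma^*\in\mathcal C$, and let $E_t$ be the set of nodes that differ from $\sigma^*$ at time $t$.

**Lemma 2.** *At zero noise, $|E_0|\le\gamma N$ implies $|E_{R_0}|\le|E_0|/2$.*

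*Proof.* By (5), $\sigma_i^*h_i(\sigma^t)\ge m-2|E_t\cap\partial_i|$. Every node of $E_{t+1}$ thus has at least three inputs in $E_t$. Starting from $i\in E_{R_0}$, select three such inputs recursively. By the girth condition, the corresponding paths form a tree $F_i\subset\Gamma$ of depth $4R_0$, with $3^{R_0}$ leaves in $E_0$.

Put $x=|E_{R_0}|\le K^{R_0}|E_0|$. The union of the $F_i$ has at most $Vx\le\gamma_0N$ vertices. A component of this union that contains a cycle has $v>1/\eta$ vertices. By (b), it can be made a tree by deleting at most $\eta v+1\le2\eta v$ edges. We thus obtain a forest $F$ by deleting at most $2\eta Vx$ edges. Each edge belongs to at most $V$ of the $F_i$, so at least $x/2$ of these trees lie entirely in $F$.

In each surviving $F_i$, take the median of the three selected inputs of $i$. It lies within distance three of $i$. In $F$ it has three branches, each containing at least $3^{R_0-1}$ elements of $E_0$. Call a vertex with three such branches a junction. We have found at least $x/(2\Delta^4)$ distinct junctions.

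Now root each component of $F$. Call a vertex heavy if its subtree contains at least $3^{R_0-1}$ elements of $E_0$. The heavy vertices form a rooted forest whose leaves have disjoint subtrees in $F$, so it has at most $|E_0|/3^{R_0-1}$ leaves. Every junction has at least two heavy children, so the number of junctions obeys the same bound. Therefore

$$x\le2\Delta^4|E_0|/3^{R_0-1}\le|E_0|/2.\qquad∎$$

Iterating Lemma 2 gives (i).

For (ii), note that $K$ is odd, so $|h_i|\ge1$ in every configuration. An update disagrees with the sign of its field with conditional probability at most $e^{-\beta/2}$. Call such an update a fault. Put

$$\gamma'=\frac{\gamma}{6K^{R_0}},\qquad\phi=\frac{\gamma'}{2K^{R_0}},$$

and choose $\beta_0$ so that $R_0e^{-\beta_0/2}\le\phi/6$. By the Chernoff bound, a period of $R_0$ steps contains more than $\phi N$ faults with probability at most $2^{-\phi N}$.

Suppose that a period starts with at most $\gamma'N$ errors and contains at most $\phi N$ faults. Throughout the period, the trajectory differs from the noiseless one with the same start in at most $K^{R_0}\phi N=\gamma'N/2$ nodes. It therefore has at most $(K^{R_0}+\frac12)\gamma'N\le\gamma N/3$ errors at all times. By Lemma 2, it ends the period with at most $\gamma'N$ errors. A union bound over periods gives (ii), with $c=\phi/4$. ∎

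## Appendix B. Two entropy estimates

For a nonempty set $\mathcal S\subset\{\pm1\}^U$, define its *deficit* as

$$D(\mathcal S)=|U|\ln2-\ln|\mathcal S|.$$

We use the same definition for configurations of the network that all agree outside $U$. Fixing the spins in a set $T\subset U$ to their most frequent joint value, and replacing $U$ by $U\setminus T$, does not increase the deficit.

The first estimate shows that large aligned fields cost entropy. It uses the chain rule in a random order, a device familiar from [18].

**Lemma 3.** *Let $\sigma$ be uniform on $\mathcal S\subset\{\pm1\}^U$, and let $G\subset U$. For $i\in G$, let $g_i=\sum_{j\in U\setminus\{i\}}a_{ij}\sigma_j+b_i$, where $\sum_ja_{ij}^2\le s^2$. Then, for $u>0$ and $0<p\le1/2$,*

$$\sum_{i\in G}\Pr[\sigma_ig_i\ge3u]\le\frac{2D(\mathcal S)}p+\frac{10ps^2|G|}{u^2}+4\sum_{i\in G}\Pr[\sigma_ig_i<-u].$$

*Proof.* Give the nodes independent uniform labels $\tau_j\in[0,1]$, and reveal the spins in decreasing order of label. Let $\pi_i\in\{0,\pm1\}$ depend only on the labels and on the spins revealed before $\sigma_i$. Apply the chain rule, and then Gibbs' inequality with the trial law $e^{\sigma_i\pi_i}/(2\cosh\pi_i)$. This gives

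$$D(\mathcal S)\ge\sum_i\mathbb E[\sigma_i\pi_i-\ln\cosh\pi_i]\ge\sum_i\Big(\tfrac12\Pr[\pi_i=\sigma_i]-2\Pr[\pi_i=-\sigma_i]\Big).$$

For $i\in G$ with $\tau_i\le p$, define

$$\hat g_i=b_i+\frac1{1-\tau_i}\sum_{j:\tau_j>\tau_i}a_{ij}\sigma_j,$$

and put $\pi_i=\operatorname{sgn}\hat g_i$ if $|\hat g_i|\ge2u$. In all other cases put $\pi_i=0$.

Given $\sigma$ and $\tau_i\le p$, the estimate $\hat g_i$ has mean $g_i$ and variance at most $2ps^2$. Thus $|\hat g_i-g_i|<u$ except with probability $\alpha\le2ps^2/u^2$. When the estimate is this accurate, $\sigma_ig_i\ge3u$ implies $\pi_i=\sigma_i$, and $\pi_i=-\sigma_i$ implies $\sigma_ig_i<-u$. Hence

$$D(\mathcal S)\ge p\sum_{i\in G}\Big(\tfrac12\Pr[\sigma_ig_i\ge3u]-2\Pr[\sigma_ig_i<-u]-\frac{5ps^2}{u^2}\Big),$$

which rearranges to the claim. ∎

The second estimate shows that small fields also cost entropy. Its proof follows the Fourier method of Rudelson and Vershynin [19]. We use the geometric Brascamp–Lieb inequality [20] in the following form. Let $u_j$ be unit vectors and $c_j>0$, with $\sum_jc_ju_ju_j^{\mathsf T}$ equal to the identity. For a standard Gaussian vector $g$, a standard Gaussian variable $Z$, and functions $f_j\ge0$,

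$$\mathbb E\prod_jf_j(g\cdot u_j)^{c_j}\le\prod_j\big(\mathbb Ef_j(Z)\big)^{c_j}.$$

**Lemma 4.** *Let $\Pi$ be an orthogonal projector of rank $r$ on $\mathbb R^U$, let $y\in\mathbb R^U$, and let $\sigma$ be uniform on $\{\pm1\}^U$. Then*

$$\Pr\big[|\Pi\sigma-y|^2\le r/1000\big]\le e^{-r/20}. \tag{B.1}$$

*If $\Pi_{jj}\le\ell$ for all $j$, then also*

$$\Pr\big[|\Pi\sigma-y|^2\le\ell r\big]\le(9\ell)^{r/2}. \tag{B.2}$$

*Proof.* We may assume that $y$ lies in the range of $\Pi$. Let $g$ be a standard Gaussian vector in that range, and put $c_j=\Pi_{jj}$. For $\eta>0$, Gaussian linearisation followed by the Brascamp–Lieb inequality, with $u_j=\Pi e_j/\sqrt{c_j}$, gives

$$\mathbb E\,e^{-|\Pi\sigma-y|^2/2\eta}\le\mathbb E\prod_j\big|\cos(g_j/\sqrt\eta)\big|\le\prod_{j:c_j>0}\Big(\mathbb E\big|\cos(\sqrt{c_j/\eta}\,Z)\big|^{1/c_j}\Big)^{c_j}.$$

By unimodality, the density of $\sqrt{c_j/\eta}\,Z$ modulo $\pi$ is at most $1/\pi+\sqrt{\eta/(2\pi c_j)}$. Moreover, $\int_{-\pi/2}^{\pi/2}(\cos x)^{1/c_j}dx\le\sqrt{2\pi c_j}$. Each expectation on the right is therefore at most $\sqrt{2c_j/\pi}+\sqrt\eta$. Since $\sum_jc_j=r$, Markov's inequality gives

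$$\Pr\big[|\Pi\sigma-y|^2\le\rho r\big]\le\Big[e^{\rho/2\eta}\big(\sqrt{2\ell/\pi}+\sqrt\eta\big)\Big]^r.$$

For (B.1), take $\ell=1$, $\eta=10^{-2}$ and $\rho=10^{-3}$. For (B.2), take $\eta=\rho=\ell$. ∎

We apply Lemma 4 through singular values. Let $\nu(M,\tau)$ be the number of singular values of $M$ that are at least $\tau$, and let $\Pi$ project onto the corresponding right singular vectors. For every vector $b$ there is a vector $y$ such that

$$|M\sigma+b|\ge\tau|\Pi\sigma-y|\quad\text{for all }\sigma. \tag{B.3}$$

## Appendix C. Entropy of networks with tree-like light cones

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout this appendix,

$$k=K^{1/100},\qquad n=N/\sqrt K,\qquad R=\lceil\log_2K\rceil.$$

Taking disjoint copies of the network leaves its entropy unchanged, so we assume $N\ge K^2$. Asymptotic notation refers to $K\to\infty$. It is uniform in $N$ and in the network, but may depend on the constant $a$ below.

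### C.1. Small fields imply low rank

**Lemma 5.** *Fix $a\in(0,1]$, let $K$ be sufficiently large, and suppose that $\sum_jJ_{ij}^2\le K$ for all $i$. Let $\sigma$ be uniform on a set $\mathcal S$ of configurations that agree outside $U$, with $D(\mathcal S)\le an\ln K$. Suppose that, for some $t\ge1$ and some set $G$ of nodes,*

$$\sum_{i\in G}\Pr[|h_i|\ge t]\le N/k^3.$$

*Then there are a set $T\subset U$ with $|T|\le k^{3/2}n$ and a subspace of $\mathbb R^{U\setminus T}$ of dimension at most $25000\,an$ with the following property. All but $N/k^{1/4}$ of the rows of $J$ indexed by $G$, restricted to $U\setminus T$, lie within distance $k^5t$ of the subspace.*

*Proof.* We find the subspace for a sample of the rows, and then pass to the other rows by a sample-compression argument.

*Sampling.* Consider pairs $(T,I_0)$ with $T\subset U$, $I_0\subset G$ and $|T|,|I_0|\le k^{3/2}n$. There are $\exp O(k^{3/2}n\ln K)$ of them. Call a row far from such a pair if, on the columns $U\setminus T$, its distance from the span of the rows in $I_0$ exceeds $k^5t$. Call the pair bad if more than $N/k^{1/4}$ rows of $G$ are far from it.

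Include each row of $G$ in a sample $I$ independently, with probability $k^2/\sqrt K$. With positive probability, all of the following hold:

- $|I|\le4k^2n$;
- $\sum_{i\in I}\Pr[|h_i|\ge t]\le4n/k$;
- every bad pair has at least $k^{7/4}n/2$ far rows in $I$.

Indeed, each of the first two conditions fails with probability at most $1/4$. For a given bad pair, the third fails with probability at most $\exp(-k^{7/4}n/8)$, and a union bound applies. Fix such a sample.

At least half of the configurations in $\mathcal S$ have $|h_i|\ge t$ for at most $8n/k$ rows of $I$. There are $e^{o(n)}$ possibilities for this exceptional set of rows. Hence there are $I'\subset I$, with $|I\setminus I'|\le8n/k$, and $\mathcal S'\subset\mathcal S$, with $D(\mathcal S')\le2an\ln K$, such that $|h_i|<t$ on $\mathcal S'$ for every $i\in I'$. Let $M$ be the submatrix of $J/t$ on $I'\times U$. For a fixed vector $b$,

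$$|M\sigma+b|^2\le4k^2n\quad\text{on }\mathcal S'. \tag{C.1}$$

*A rough bound on the rank.* We have $\nu(M,k^{3/2})\le40an\ln K$. Otherwise (C.1), (B.3) and (B.1) would give $D(\mathcal S')>2an\ln K$. It follows that

$$\ln\det(1+MM^{\mathsf T}/k^6)=O(n\ln^2K). \tag{C.2}$$

Indeed, the singular values below $k^{3/2}$ contribute at most $|I|/k^3$ to this quantity. By concavity, the other $\nu$ singular values contribute at most $\nu\ln(1+NK/\nu)$.

*Deleting columns.* Let $M_T$ be $M$ with the columns in $T$ removed, and put

$$Q=M_T^{\mathsf T}(k^6+M_TM_T^{\mathsf T})^{-1}M_T.$$

Removing one more column $j$ multiplies $\det(1+M_TM_T^{\mathsf T}/k^6)$ by $1-Q_{jj}$. Starting with $T=\emptyset$, remove a column with $Q_{jj}>1/k$ as long as one exists. The determinant is always at least one, so by (C.2) the process ends with

$$|T|=O(kn\ln^2K)\le k^{3/2}n.$$

Let $\nu=\nu(M_T,k^3)$, and let $\Pi$ be the associated projector. Since $\Pi\preceq2Q$, we have $\Pi_{jj}\le2/k$. Fix the spins in $T$ to their most frequent value in $\mathcal S'$. On the resulting set, (C.1) and (B.3) give $|\Pi\sigma-y|^2\le4n/k^4$. If $\nu>500an$, then (B.2) with $\ell=2/k$ gives a deficit of at least $\frac\nu2\ln(k/18)>2an\ln K$, which is impossible. Thus $\nu\le500an$.

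*Selecting rows.* Select rows of $M_T$ one at a time, each at distance more than $k^5$ from the span of those already selected, until this is no longer possible. Let $I_0$ be the selected set and $l=|I_0|$.

The singular values of the selected submatrix have product at least $k^{5l}$, and their squares sum to at most $lK$. At most $\nu$ of them reach $k^3$. Applying the inequality $x\le\sqrt K\,e^{x^2/2K}$ to those, we obtain

$$k^{5l}\le k^{3l}K^{\nu/2}e^{l/2}.$$

Hence $l\le50\nu\le25000\,an$. The pair $(T,I_0)$ has at most $8n/k$ far rows in $I$, so it is not bad. ∎

### C.2. The trace of a low-rank part

**Lemma 6.** *Let $X=L+Y$ be $N\times N$ matrices with*

$$\|X^R\|_F^2\le NK^R,\qquad\|L\|_F^2\le NK,\qquad\operatorname{rank}L\le r,\qquad\|Y\|\le y,$$

*where $r\ge N/K$ is an integer and $y\ge1$. Put $\mu=r\ln(1+K)$. If $\Lambda\ge2\sqrt K$ and $\Lambda>2y$, then*

$$|\operatorname{tr}L|\le8y\mu+\frac{\Lambda\mu}{\ln(\Lambda/2y)}+\frac{N\Lambda}{K^2}.$$

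*Proof.* The function

$$f(z)=\frac{\det(1-zX)}{\det(1-zY)}=\det\big(1-z(1-zY)^{-1}L\big)$$

is analytic for $|z|<1/y$, with $f(0)=1$ and $f'(0)=-\operatorname{tr}L$. On the circle $z=e^{\mathrm i\varphi}/2y$ we have $\|z(1-zY)^{-1}\|\le1$. In terms of the singular values $s_l$ of $L$, this gives

$$|f(z)|\le\prod_{l\le r}(1+s_l)\le\big(1+\sqrt{NK/r}\big)^r\le e^\mu.$$

The zeros of $f$ inside the circle are the reciprocals of the eigenvalues $\lambda$ of $X$ with $|\lambda|>2y$. Write $\langle\cdot\rangle$ for the average over the circle. Jensen's formula gives

$$0\le\sum_{|\lambda|>2y}\ln\frac{|\lambda|}{2y}=\langle\ln|f|\rangle\le\mu, \tag{C.3}$$

and therefore $\langle|\ln|f||\rangle\le2\mu$. Differentiating the Poisson–Jensen formula at the origin gives

$$f'(0)=4y\,\langle e^{-\mathrm i\varphi}\ln|f|\rangle-\sum_{|\lambda|>2y}\big(\lambda-4y^2/\bar\lambda\big).$$

The first term has modulus at most $8y\mu$. An eigenvalue with $|\lambda|=2ye^v$ contributes a term of modulus $4y\sinh v\le|\lambda|$. Since $\sinh v/v$ is increasing, (C.3) bounds the total contribution of the eigenvalues with $|\lambda|\le\Lambda$ by $\Lambda\mu/\ln(\Lambda/2y)$.

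For the remaining eigenvalues, Schur's inequality $\sum_\lambda|\lambda|^{2R}\le\|X^R\|_F^2$ gives

$$\sum_{|\lambda|>\Lambda}|\lambda|\le\Lambda^{1-2R}NK^R\le N\Lambda4^{-R}\le N\Lambda/K^2.\qquad∎$$

### C.3. Proof of Theorem 2

*Reductions.* Tree-like nodes have no self-interactions and at most $K$ inputs. By Turán's theorem, at least $N/(4K+2)$ of them are mutually unlinked. In a fixed point, their spins are determined by the other spins. This proves the theorem for any bounded range of $K$, so we assume that $K$ is large.

The parity of $\sum_jJ_{ij}\sigma_j$ does not depend on $\sigma$. We can therefore replace $b_i$ by an integer of the opposite parity, without changing the sign of any nonzero field. No fixed point is lost, and now

$$|h_i(\sigma)|\ge1\quad\text{for all }i\text{ and }\sigma. \tag{C.4}$$

*Stages.* A stage with parameters $(a,s)$ consists of:

- sets $G\subset U$ of nodes, where every node of $G$ is $R$-tree-like and $|G|\ge N/2-o(N)$;
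- a set $\mathcal S$ of fixed points that agree outside $U$, with $D(\mathcal S)\le an\ln K$;
- a subspace of $\mathbb R^U$, of dimension at most $an$, that lies within distance $s$ of each row of $J$ indexed by $G$ and restricted to $U$.

Put $C=250000$, $a_0=1/(6400C^2)$ and $a_j=C^ja_0$, and let

$$s_0=K^{1/2},\qquad s_1=K^{1/4}k^{10},\qquad s_2=k^{20}=K^{1/5}.$$

Suppose that $\Omega>2^N\exp(-a_0n\ln K)$. The set of all fixed points, together with the zero subspace, then gives a stage $(a_0,s_0)$. We show that this leads to stages $(a_1,s_1)$ and $(a_2,s_2)$, and that the last of these cannot exist.

*Decomposition of the couplings.* Consider any of the three stages, with parameters $(a,s)$. Let $J'$ equal $J$ on $G\times U$ and zero elsewhere. After the given subspace is projected out of the rows of $J'$, the remainder has squared Frobenius norm at most $Ns^2$. Enlarge the subspace by the leading $\lfloor an\rfloor$ right singular vectors of this remainder, and let $\Pi$ project onto the result. Put

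$$L=J'\Pi,\qquad Y=J'(1-\Pi).$$

Then $\operatorname{rank}L\le r:=\lceil2an\rceil\le3an$. The rows of $Y$ have norm at most $s$, and

$$\|Y\|\le y:=sK^{1/4}/\sqrt a.$$

Since $J'$ has zero diagonal, $Y_{ii}=-L_{ii}$. Choose a diagonal matrix of signs $\Xi$ such that $\operatorname{tr}\Xi L=\sum_i|Y_{ii}|$, and put $X=\Xi J'$.

Row $i$ of $X^R$ vanishes unless $i\in G$. For $i\in G$, different backward walks of length $R$ end at different nodes, so this row has squared norm at most $K^R$. Lemma 6 therefore applies to $X=\Xi L+\Xi Y$, and gives

$$\sum_{i\in G}|Y_{ii}|\le4an\ln K\,\Big(8y+\frac\Lambda{\ln(\Lambda/2y)}\Big)+\frac{N\Lambda}{K^2}. \tag{C.5}$$

*Freezing the low-rank part.* By integrality, $\sum_j|J_{ij}|\le K$. The vector $L\sigma$ thus has norm at most $(K+y)\sqrt N\le2K\sqrt N$, and it lies in a space of dimension at most $r$. Its possible values can be covered by $(1+4K^2)^r$ balls of radius $\sqrt N/K$.

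Choose the most populated ball. This gives a set $\mathcal S'\subset\mathcal S$, with $D(\mathcal S')\le10an\ln K$, on which

$$L\sigma=v+e(\sigma),\qquad|e(\sigma)|^2\le N/K^2,$$

for a fixed vector $v$. On $\mathcal S'$, for $i\in G$, we then have

$$h_i=g_i+Y_{ii}\sigma_i+e_i,\qquad g_i=\sum_{j\in U\setminus\{i\}}Y_{ij}\sigma_j+\text{const}.$$

For $u\ge1/4$, let $G'=\{i\in G:|Y_{ii}|\le u/2\}$. For each $\sigma\in\mathcal S'$, at most $64N/K^2$ nodes have $|e_i|>u/2$. Because $\sigma$ is a fixed point, every other node of $G'$ satisfies $\sigma_ig_i\ge|h_i|-u$. Lemma 3, applied on $\mathcal S'$ with $p=k^4/\sqrt K$, gives

$$\frac1N\sum_{i\in G'}\Pr[|h_i|\ge4u]\le\frac{20a\ln K}{k^4}+\frac{10k^4s^2}{u^2\sqrt K}+\frac{320}{K^2}. \tag{C.6}$$

*The first two stages.* Here $y\ge\sqrt K$. Take $\Lambda=6y$ and $u=sK^{-1/4}k^4$. Then (C.5) gives

$$\sum_{i\in G}|Y_{ii}|=O(NsK^{-1/4}\ln K)=o(Nu),$$

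so $|G\setminus G'|=o(N)$. The right side of (C.6) is $O(\ln K/k^4)$, which is at most $k^{-3}$.

Apply Lemma 5 to $\mathcal S'$ and $G'$, with $t=4u$ and with $10a$ in place of $a$. Fix the spins in $T$ to their most frequent value, and remove $T$ and the exceptional rows from $G'$. Since $k^5t\le sK^{-1/4}k^{10}$, we obtain a stage $(Ca,\,sK^{-1/4}k^{10})$. Thus $(a_0,s_0)$ leads to $(a_1,s_1)$, and this in turn to $(a_2,s_2)$.

*The last stage.* Now $a=1/6400$, $s=K^{1/5}$ and $y=80K^{9/20}$. Take $\Lambda=2\sqrt K$ and $u=1/4$. Then $\ln(\Lambda/2y)=(\frac1{20}-o(1))\ln K$, and (C.5) gives

$$\sum_{i\in G}|Y_{ii}|\le(160+o(1))\,aN\le N/32.$$

At most $N/4$ nodes have $|Y_{ii}|>1/8$, so $|G'|\ge N/5$. By (C.4), the left side of (C.6) is at least $1/5$. Its right side is $o(1)$. This contradiction proves the theorem. ∎

## Appendix D. Entropy of networks without bi-fans

We first balance the couplings by matrix scaling. This idea, and the second-moment estimate that follows it, are adapted from the rank bound for design matrices of Barak, Dvir, Wigderson and Yehudayoff [21].

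*Scaling.* We may assume $J\ne0$. Let $\omega$ be the smallest nonzero value of $J_{ij}^2$. For $w\in(0,1]^N$, put

$$Z_i=\sum_jJ_{ij}^2w_j+\omega w_i,\qquad F(w)=\sum_i\ln Z_i-2\sum_j\ln w_j.$$

Since $F(w)\ge N\ln\omega-\sum_j\ln w_j$, the minimum of $F$ is attained. At a minimiser,

$$\sum_i\frac{J_{ij}^2w_j}{Z_i}+\frac{\omega w_j}{Z_j}\le2\quad\text{for all }j,$$

with equality whenever $w_j<1$. The left sides sum to $N$, so the set $T=\{j:w_j<1\}$ has at most $N/2$ elements.

If at least $N/4$ nodes outside $T$ have all their inputs in $T$, then $\Omega\le2^{3N/4}$. Otherwise, let $G$ be the set of nodes outside $T$ that have an input outside $T$, so that $|G|\ge N/4$. Define

$$A_{ij}=J_{ij}/\sqrt{Z_i},\qquad M_{ij}=A_{ij}\sqrt{w_j},\qquad g_i=h_i/\sqrt{Z_i}.$$

The columns of $M$ have squared norm at most 2. By the choice of $\omega$, its rows in $G$ have squared norm between $1/2$ and 1. The rows of $A$, restricted to the complement of $T$, have norm at most 1.

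Set $u=1/3000$ and $\kappa=10^{-5}$. We divide the fixed points according to whether or not more than $\kappa N$ nodes of $G$ have $|g_i|\ge3u$.

*Few large fields.* Take $I\subset G$ with $|G\setminus I|\le\kappa N$, so that $|I|\ge N/8$. Let $S=M_IM_I^{\mathsf T}$, where $M_I$ consists of the rows in $I$. Two different rows have at most one nonzero column in common. Hence

$$\|S\|_F^2=\sum_{i\in I}S_{ii}^2+\sum_{i\ne i'\in I}\sum_jM_{ij}^2M_{i'j}^2\le3\operatorname{tr}S.$$

Since $\operatorname{tr}S\ge|I|/2$, the eigenvalues of $S$ that are at least $1/4$ account for at least half of its trace. By the Cauchy–Schwarz inequality, there are at least $\operatorname{tr}S/12\ge N/200$ of them. As $A_IA_I^{\mathsf T}\succeq S$, we obtain $\nu:=\nu(A_I,1/2)\ge N/200$.

If $|g_i|<3u$ for all $i\in I$, then (B.3) gives $|\Pi\sigma-y|^2\le36u^2N\le\nu/1000$. By (B.1), this holds for a fraction at most $e^{-N/4000}$ of all configurations. There are at most $(e/\kappa)^{\kappa N}$ choices of $I$. The fixed points of the first kind therefore number at most $2^Ne^{-N/10^4}$.

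*Many large fields.* Fix the spins in $T$, and let $\mathcal S$ be the corresponding set of fixed points of the second kind, if it is nonempty. Apply Lemma 3 with $s=1$ and $p=\kappa u^2/20$. Since $\sigma_ig_i>0$ on $\mathcal S$, it gives

$$\kappa N\le\frac{2D(\mathcal S)}p+\frac{\kappa N}2.$$

Thus $D(\mathcal S)\ge c'N$, with $c'=\kappa^2u^2/80$. Summing over the spins in $T$, these fixed points number at most $2^Ne^{-c'N}$.

In every case, $\Omega\le2\cdot2^Ne^{-c'N}$. Applying this bound to arbitrarily many disjoint copies of the network removes the prefactor 2, and proves Theorem 3. ∎
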